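# A Random First-Order Transition in the Hierarchical $p$-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising spins with Gaussian $p$-body couplings on a hierarchical lattice, where the interaction inside a block has a variance proportional to the volume to the power $1-\sigma$. We take $0<\sigma<1/2$, $p$ even and large, and elementary blocks of large but fixed size. We prove that this non-mean-field model has an ideal glass transition at a temperature $T_K>0$. As $T$ decreases to $T_K$, the configurational entropy vanishes linearly and the point-to-set length diverges as $(T-T_K)^{-1/\sigma}$, both up to constant factors. Just below $T_K$, overlaps larger than $0.9$ appear with a probability of order $T_K-T$. There is no latent heat, but the free energy is singular at $T_K$.

---

The random first-order theory of glasses [1] rests on the mean-field $p$-spin model [2,3]. There the configurational entropy vanishes at a positive temperature, and the overlap between equilibrium configurations jumps although there is no latent heat. The theory asserts that this transition survives when the interaction between subsystems is subextensive, and that it then comes with a diverging static length [1,4]. The Kac limit [5] cannot decide the matter, since it sends the interaction range to infinity. Recent simulations of a long-range $p=4$ model found no evidence of such a transition [6].

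Castellana, Decelle, Franz, Mézard and Parisi [7] posed the question on Dyson's lattice [8]. They gave evidence for an entropy crisis in a hierarchical random energy model, and proposed $p$-body interactions as the next problem. At finite $p$ a glassy state has its own vibrations and droplet excitations, which could destroy it on large scales. Castellana [9] proved that a hierarchical $p$-spin model, with a different branching number, has a self-averaging limiting free energy. For two-body couplings, Franz, Parisi and Ricci-Tersenghi [10] have proved that the overlap fluctuates at low temperature, leaving open the nature of the transition. In this letter we establish the random first-order scenario for large finite $p$.

A block of level $j$ contains $n_j=M2^j$ spins $S_i=\pm1$. With $w_j=2^{-\sigma j}$, the Hamiltonians are $H_0=\epsilon_0$ and
$$H_j[S_1,S_2]=H_{j-1}[S_1]+H'_{j-1}[S_2]+\epsilon_j[S_1,S_2],$$
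$$\epsilon_j[S]=w_j^{1/2}n_j^{(1-p)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}S_{i_1}\cdots S_{i_p}.$$
Here $S_1,S_2$ are the configurations of the two halves, $H'$ is an independent copy of $H$, and all the $g$ are independent standard Gaussians. The whole system has level $k$ and $N=n_k$ spins. We let $k\to\infty$ at fixed $M$, so the variance of $\epsilon_k$ is proportional to $N^{1-\sigma}$.

Let $G$ be the Gibbs measure and $\langle\cdot\rangle$ its average. The symbols $\mathbb P,\mathbb E$ refer to the disorder together with any sampled configurations. The overlap on a block is $q_B(S,S')=|B|^{-1}\sum_{i\in B}S_iS'_i$, and $q$ is the overlap on the whole system. Given a reference configuration $S^*$ drawn from $G$, we measure the configurational entropy in the manner of Franz and Parisi [11]:
$$\Sigma_k=-N^{-1}\,\mathbb E\log G\{S:q(S,S^*)\ge0.9\}.$$
For the point-to-set length [4], we freeze $S^*$ outside a block $B$ of level $j$ and resample the inside from the conditional Gibbs measure. We call $Q_{j,k}$ the mean overlap on $B$ of the result with $S^*$.

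**Theorem.** *Let $0<\sigma<1/2$, let $p\ge p_0(\sigma)$ be even, and let $M\ge M_0(\sigma,p)$. There is $T_K\in(0,\infty)$ with the following properties. In (ii)–(iv), $\delta=|T^{-2}-T_K^{-2}|$ is positive and sufficiently small, $k$ is sufficiently large given $T$, and the positive constants $c,C,p'$ depend only on $\sigma$.*

*(i) $\lim_k\mathbb E\langle q^2\rangle=0$ for $T\ge T_K$, and $\liminf_k\mathbb E\langle q^2\rangle>0$ for $0<T<T_K$.*

*(ii) If $T>T_K$, then $c\delta\le\Sigma_k\le C\delta$.*

*(iii) If $T>T_K$, then $Q_{j,k}\ge0.9$ for $2^j\le\delta^{-1/\sigma}$, and $Q_{j,k}\le0.1$ for $2^j\ge(Cp/\delta)^{1/\sigma}$.*

*(iv) If $T<T_K$, the overlap of two replicas satisfies $\mathbb P(|q|\ge0.9)\ge c\delta$, and $\mathbb P(|q|\ge x)\le Cx^{-p'}\delta$ for every $x>0$.*

*(v) The limiting free energy has a locally Lipschitz derivative in $T$, but is not twice differentiable at $T_K$.*

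Thus replica symmetry is broken discontinuously. The new overlap is large as soon as $T<T_K$, and only its probability vanishes at the transition.

We use two methods. The first is a renormalization of the liquid phase, which follows the information carried by a noisy copy of $S^*$. The second shows that, below $T_K$, the overlap created at the point-to-set scale persists on all larger scales.

Put $b=\beta^2$, $u_j=bw_j$, $W_j=\sum_{i>j}u_i$ and $F_j=(2/n_j)\,\mathbb E\log Z_j$. Level $-1$ stands for free spins, with $n_{-1}=1$. We fix
$$\alpha=\frac{1-2\sigma}{32},\qquad a=\frac{\sigma\alpha}{20},\qquad j_0=\lceil\alpha\log_2M\rceil ,$$
and an even integer $p'\ge130/a$. We then take $p\ge6p'/a$ large, and finally $M$ large. Constants $c,C$, and those implicit in $\asymp$, depend only on $\sigma$, while $C_p$ may also depend on $p$. The symbol $o(1)$ refers to $M\to\infty$, uniformly in the level. Note that $u_{j+1}\le0.3\,W_j$ and
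$$n_j^{-1/2+100a}\le w_j\le n_j^{-10a}\qquad(j\ge j_0).\tag{1}$$

*Convexity in the disorder*— An interaction of strength $u$ and profile $\xi$ on $n$ spins is a centered Gaussian term in the exponent of the Gibbs weight, with covariance $un\,\xi(q)$. Treating the strengths as independent parameters, integration by parts gives
$$\partial F_k/\partial u_i=1-e_i,\qquad e_i=\mathbb E\langle q_B^p\rangle\quad(B\text{ of level }i).\tag{2}$$
By convexity $e_i\ge e_{i+1}$, so moving strength to a lower level decreases $F_k$ [12]. The same holds for the profile $q^{p'}$. Also $F_j\le F_{j+1}\le F_j+u_{j+1}$, so $F=\lim F_j$ exists.

Consider any Gibbs weight $\exp\sum_A\lambda_Ag_AS_A$, where the $S_A$ are products of spins. A gauge transformation flips some spins and changes the signs of the $g_A$ accordingly. Concavity in the variances and the Brascamp–Lieb inequality are central tools of [10]. We include a proof of the facts we need.

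**Lemma 1.** *(a) If $f(g,S^*)$ is gauge invariant and $\ell$-Lipschitz in $g$, then $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\ell^2/2}$ for all $s$.*

*(b) $\mathbb E\log Z$ is concave in the variances $\lambda_A^2$. Its Hessian in the $\lambda_A$ lies between $0$ and the identity.*

*Proof.* Given $S^*$, the density of $g$ relative to the Gaussian law is proportional to $G(S^*)$, which is log-concave in $g$. Such laws satisfy the Gaussian concentration and variance bounds [13]. The conditional mean of $f$ does not depend on $S^*$, which proves (a).

The second derivative in the direction $(c_A)$ is
$$\tfrac12\,\mathbb E\Big\langle\Big(\sum_A c_Ag_A(S^1_A-S^2_A)\Big)^2\Big\rangle .$$
Given $S^1,S^2$, the relative density of $g$ is again log-concave. The gauge transformation $S^1S^2$ preserves it and reverses the sign of the sum, which therefore has mean zero. The variance bound shows that the second derivative is at most
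$$\sum_A c_A^2\big(1-\mathbb E\langle S_A\rangle^2\big)=\sum_A c_A^2\lambda_A^{-1}\,\partial_{\lambda_A}\mathbb E\log Z .$$
This inequality is concavity in the $\lambda_A^2$. ∎

Part (a) remains true if $f$ also depends on independent Gaussian variables. We refer to it as concentration.

*Adding one level*— Take a system of the above kind on $n\ge M$ spins, with even interactions and $\sum\lambda_A^2\le2n$. Let $V$ be an independent interaction of strength $u\le2$, whose profile $\xi$ is a convex combination of $q^p$ and $q^{p'}$. With $z$ a standard Gaussian vector and $q=q(S,S^*)$, define
$$\Psi(u,\gamma)=\frac2n\,\mathbb E\log\Big\langle e^{V(S)+un\xi(q)-un/2}\;e^{\sqrt\gamma\,z\cdot S+\gamma nq-\gamma n/2}\Big\rangle,\qquad\psi=\Psi(0,\cdot).$$
The tilted measure $\langle\cdot\rangle_{u,\gamma}$ is the posterior law of $S^*$ given two observations. One consists of new couplings *planted* on $S^*$, that is, with means shifted in the direction of $S^*$. The other is the noisy copy $\sqrt\gamma S^*+z$. The standard identities for Gaussian channels [14] give
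$$\partial_u\Psi=\mathbb E\langle\xi(q)\rangle_{u,\gamma},\qquad\partial_\gamma\Psi=\mathbb E\langle q\rangle_{u,\gamma}\in\Big[\frac\gamma{1+\gamma},1\Big],\qquad0\le\partial_\gamma^2\Psi\le n .$$

We write $\psi_j$ for the function $\psi$ of an isolated block of level $j$. It is also that of several independent such blocks. Spin-flip symmetry gives $\psi_j'(0)=0$, hence
$$\psi_j(\gamma)\le n_j\gamma^2/2\qquad(j\ge-1).\tag{3}$$
Let $R(q)=\sup_{\gamma\ge0}[\gamma q-\psi(\gamma)]$ and
$$\begin{aligned}\mathcal H_u\psi(\gamma)&=\max_{0\le x\le1}\big[\psi(\gamma+u\xi'(x))+u\xi(x)-ux\xi'(x)\big]\\&=\max_{0\le q\le1}\big[\gamma q+u\xi(q)-R(q)\big].\end{aligned}\tag{4}$$
The two forms agree by convex duality. They show that $\mathcal H_u\mathcal H_{u'}=\mathcal H_{u+u'}$ and $\psi(\gamma)\le\mathcal H_u\psi(\gamma)\le\psi(\gamma+u)$. Put $\eta_n=n^{-1/2}\log n$. The next proof follows El Alaoui and Krzakala [15].

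**Lemma 2.** *$\Psi(u,\gamma)\ge\mathcal H_u\psi(\gamma)$ for all $\gamma$, and $\Psi(u,\gamma)\le\mathcal H_u\psi(\gamma)+\eta_n$ for $\gamma\le3p$.*

*Proof.* Along the path $s\mapsto(su,\gamma+(1-s)u\xi'(x))$, the derivative of $\Psi$ is $u\,\mathbb E\langle\xi(q)-\xi'(x)q\rangle\ge u(\xi(x)-x\xi'(x))$. This gives the lower bound.

Define $\Psi_x$ by restricting the average to $q=x$. For $x\ge0$ its derivative along the same path is
$$2u\big(\xi(x)-x\xi'(x)\big)-u\,\mathbb E\langle\xi(q_{12})-\xi'(x)q_{12}\rangle\le u\big(\xi(x)-x\xi'(x)\big),$$
where $q_{12}$ is the overlap of two replicas of the restricted system. Hence $\Psi_x(u,\gamma)\le\mathcal H_u\psi(\gamma)$. Reversing $S$ and $z$ gives $\Psi_{-x}\le\Psi_x$. There are $n+1$ values of $x$, so concentration yields $\Psi\le\max_x\Psi_x+C_p(\log n/n)^{1/2}$. ∎

The true couplings are quenched, not planted. The next lemma gives a condition under which the difference is negligible. A superscript $+$ refers to the system with the quenched interaction $V$ added.

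**Lemma 3.** *Suppose that $n^{-1/2+2a}\le h\le\gamma_*\le1$ and $\mathcal H_u\psi(\gamma_*)\le n^{-a}h$. Then:*

*(a) $\psi^+\ge\mathcal H_u\psi-n^{-10}$ everywhere, and $\psi^+\le\mathcal H_u\psi+2\eta_n$ on $[0,3p]$.*

*(b) $\psi^+\le\psi+n^{-10}$ on $[0,\gamma_*-h]$.*

*(c) $\mathbb E\langle q^{p'}\rangle^+\le n^{-10}$, and adding $V$ increases $(2/n)\mathbb E\log Z$ by an amount in $[u-n^{-10},u]$.*

*(d) The quenched and planted joint laws of couplings and configurations are within $n^{-10}$ in total variation. So are the joint laws of the old couplings and two replicas, before and after adding $V$.*

*Proof.* We first show, without using the hypothesis, that for $h>0$ and real $x$
$$\frac2n\,\mathbb E\log\langle e^{hxnq}\rangle_{u,\gamma}\le\Psi(u,\gamma+h)-\Psi(u,\gamma)+hx^2 .\tag{5}$$
Let $Y=\sqrt hS^*+z'$ be a further noisy copy. The increment of $\Psi$ is $2/n$ times the mean relative entropy of the conditional law of $Y$ with respect to the standard Gaussian. This entropy is at least the mean logarithm of any positive function of Gaussian mean one. Choose the function $\langle e^{x\sqrt hY\cdot S-hx^2n/2}\rangle_{u,\gamma}$ and apply Jensen's inequality in $z'$. This gives (5).

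Now let $u'\le u$, $\gamma\le\gamma_*-h$ and $x=\pm2n^{-a/2}$. By Lemma 2 the increment in (5) at $(u',\gamma)$ is at most $2n^{-a}h$. Therefore
$$\mathbb E\log\langle\mathbf 1(q/x\ge1)\rangle_{u',\gamma}\le-n^{1-a}h\le-n^{1/2+a}.$$
By concentration, $|q|\le2n^{-a/2}$ outside probability $Ce^{-cn^{2a}}$. Thus $\mathbb E\langle q^{p'}\rangle_{u',\gamma}\le n^{-60}$, and integration in $u'$ gives $\Psi(u,\gamma)\le\psi(\gamma)+2n^{-60}$.

The planted law has density $L=\langle e^{V-un/2}\rangle$ with respect to the quenched law, and relative entropy $n\Psi(u,0)/2$. Pinsker's inequality gives $\mathbb E|L-1|\le n^{-29}$.

At fixed couplings, the mutual information between $S^*$ and its noisy copy lies in $[0,n\log2]$. Multiplied by $2/n$, it has quenched mean $\gamma-\psi^+(\gamma)$ and planted mean $\gamma-\Psi(u,\gamma)+\Psi(u,0)$. Hence $|\psi^+-\Psi(u,\cdot)|\le n^{-28}$, and (a), (b) follow. We also get $\mathbb E\langle q^{p'}\rangle^+\le2n^{-29}$, which gives (c) by concavity in $u$.

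Finally, adding $V$ multiplies the two-replica law by $e^{V(S^1)+V(S^2)-un}L^{-2}$. Outside probability $Cn^{-14}$ we have $L\ge1-n^{-14}$ and $un\xi(q_{12})\le n^{-14}$. Restricted to this event, the factor has $V$-average at most $1+Cn^{-14}$. This completes (d). ∎

*The flow in the liquid phase*— We show that $\psi_j$ has an approximate corner, with slope near zero on its left and near one on its right. The corner marks the amount of information that identifies the state containing $S^*$. Each new level moves it to the left and sharpens it again. The errors $\eta_{n_j}$ cannot undo this, because $\sigma<1/2$ makes them much smaller than $w_j$.

Set $r_{j_0}^p=0.9$ and $r_{j+1}=r_j-n_j^{-a}$, so that $r_j^p\ge0.8$ for all $j\ge j_0$. Let $R_j$ be the transform of $\psi_j$. We locate the corner by $\rho_j=R_j(r_j)/r_j$, so that
$$\psi_j(\gamma)\ge r_j(\gamma-\rho_j)\quad\text{for all }\gamma.\tag{6}$$
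In this section $b$ is restricted by $W_{-1}\le2.1\log2$. We fix $K=K(\sigma)$ such that $Kw_j\ge2W_j+3w_j$ in this range. We call level $i$ *annealed* if the hypothesis of Lemma 3 holds, for some $h$ and $\gamma_*$, when its interaction is added to the lower levels.

**Lemma 4.** *Let $j\ge j_0$. If levels $0,\dots,j$ are annealed for all $b\le b'$, then $\rho_j$ is Lipschitz on $[0,b']$, and $-C\le d\rho_j/db\le-1/2$ almost everywhere.*

*Proof.* Put $n=n_j$ and $A(S,S')=\sum_B|B|w_Bq_B^p$, where the sum is over all blocks and $w_B$ is the weight of the level of $B$. Let $s_j$ be the standard deviation of $A(S^1,S^2)$ under $\mathbb P$. Lemma 3(c,d) gives $s_j\le\sqrt2s_{j-1}+Cn_j^{-4}$. Hence $s_j\le CM^{-4}\sqrt n$, and likewise $\mathbb EA(S^1,S^2)\le CM^{-4}n$.

We have $\psi_j=(2/n)\,\mathbb E[J\log J]$ with $J=\langle e^{\sqrt\gamma z\cdot S-\gamma n/2}\rangle$. Write the contribution of $B$ to the exponent as $X_B\cdot\hat S_B$, where $\hat S_B=|B|^{-p/2}S_B^{\otimes p}$ is a unit vector and $X_B$ has covariance $b|B|w_B\,\mathrm{Id}$. Let $\hat m$ and $\hat m^z$ be the means of $\hat S_B$ without and with the field. Differentiating in $X_B$,
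$$\nabla J=J(\hat m^z-\hat m),\qquad\Delta J=-2J\,\hat m\cdot(\hat m^z-\hat m).$$
Weighting by $J$ turns $z$ into the noisy copy $Y$ of $S^*$. The heat equation therefore gives
$$n\,\partial_b\psi_j=\mathbb EA(S^*,S^Y)-\mathbb EA(S^1,S^2)-2\,\mathbb E\big[\log J(Y)\,\big(A(S^*,S^1)-A(S^1,S^2)\big)\big].$$
Here $S^Y$ is drawn from the posterior and $S^1,S^2$ from $G$.

The last difference has mean zero, and $\log J(Y)$ has variance at most $C(1+\gamma)n$ by concentration. A maximizer $\gamma$ in $R_j(r_j)$ satisfies $\psi_j'(\gamma)=r_j$, and so $\gamma\le Cp$. At this $\gamma$ the last two terms are $o(1)n$. The first lies between $r_j^pn$ and $Cn$, by Jensen's inequality at level $0$. The envelope theorem concludes the proof. ∎

By (3), $R_{-1}(q)\ge q^2/2$, so $\rho_j\ge r_j/2$ at $b=0$. In the setting of Lemma 4, the inequality $\rho_j\le Kw_j$ therefore forces $b\ge c$. Define
$$\gamma_j=\min(\rho_j,Kw_j),\qquad h_j=n_j^{-a}w_j,\qquad E_j=n_j^{-2a}w_j .$$

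**Proposition 5.** *There are numbers $b_{j_0-1}>b_{j_0}>\cdots\ge c$ such that, for $j\ge j_0$, we have $\rho_j=W_j/2$ at $b=b_j$, and $b_j-b_{j+1}\asymp w_j$. For $b\le b_{j-1}$, levels $0,\dots,j$ are annealed, and*
$$\psi_j(\gamma_j)\le E_j,\tag{7}$$
$$\psi_i\le\psi_{i-1}+n_i^{-10}\ \text{ on }[0,\gamma_j-2h_j]\qquad(0\le i\le j).\tag{8}$$

*Proof.* *The first $j_0$ levels.* The function $R_{-1}$ is continuous on $[0,1]$, with $R_{-1}(1)=2\log2$. For large $p$ and $U\le2.1\log2$,
$$R_{-1}(q)-Uq^p\ge q^2/20\qquad(0\le q\le r_{j_0}).$$
Indeed, near $q=1$ we have $R_{-1}\ge1.98\log2$ and $Uq^p\le1.89\log2$, while away from $1$ we use $R_{-1}\ge q^2/2$.

Take $U=W_{-1}-W_{j_0}$ and $\bar\rho=\min_{q\ge r_{j_0}}(R_{-1}(q)-Uq^p)/q$. This quantity decreases with $b$ and changes sign in the allowed range. Define $b_{j_0-1}\ge c$ by $\bar\rho=W_{j_0}/4$. For $b\le b_{j_0-1}$, let $\gamma_*=\min(\bar\rho,Kw_{j_0})\asymp w_{j_0}$. Then (4) gives
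$$\mathcal H_U\psi_{-1}(\gamma_*)\le5\gamma_*^2,\qquad\mathcal H_U\psi_{-1}(\gamma)\ge r_{j_0}(\gamma-\bar\rho).$$

Apply Lemma 3 successively at levels $i=0,\dots,j_0$, with this $\gamma_*$ and $h=h_{j_0}$. By part (a) and the first form of (4), $\psi_i$ equals $\mathcal H_{u_0+\dots+u_i}\psi_{-1}$ up to $2\sum_{l\le i}\eta_{n_l}\le C\eta_M$. The lower bound holds everywhere and the upper bound on $[0,1+pW_i]$. This verifies the hypothesis at the next level, since $5\gamma_*^2+C\eta_M\le Cw_{j_0}^2$. We obtain
$$\psi_{j_0}(\gamma_*)\le Cw_{j_0}^2,\qquad\gamma_*-Cw_{j_0}^2\le\rho_{j_0}\le\bar\rho+C\eta_M.\tag{9}$$
Together with Lemma 3(b), this proves (7) and (8) for $j_0$. Lemma 4 then defines $b_{j_0}$.

*From $j$ to $j+1$.* Let $b\le b_j$, so that $\rho_j\ge W_j/2$, and put $u=u_{j+1}$. Use (3) at the level $i\ge-1$ for which $n_i\le w_j^{-1/2}<n_{i+1}$, and (8) at the levels above it. This gives
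$$\psi_j(\gamma)\le Cw_j^{3/2}\qquad(\gamma\le\gamma_j-2h_j).\tag{10}$$

If $\rho_j\ge Kw_j$, take $\gamma_*=Kw_{j+1}$. Then $\gamma_*+u\le\gamma_j-cw_j$, so $\mathcal H_u\psi_j(\gamma_*)\le Cw_j^{3/2}$.

If $\rho_j<Kw_j$, then $u\asymp w_j$, and we take
$$\gamma_*=\min_{q\ge r_{j+1}}\frac{R_j(q)-uq^p}q .$$
By (7), $R_j(q)\ge\rho_jq-E_j$ for all $q$. Using this and the trial value $q=r_j$,
$$cw_j\le\rho_j-u-2E_j\le\gamma_*\le\rho_j-ur_j^{p-1}.\tag{11}$$
For $n_j^{-a}\le q\le r_{j+1}$ we have
$$R_j(q)-uq^p-\gamma_*q\ge uq(r_j^{p-1}-q^{p-1})-E_j\ge c\,u\,n_j^{-a}-E_j\ge0,$$
because $q(r_j^{p-1}-q^{p-1})$ is concave and vanishes at $0$ and $r_j$. Thus only $q\le n_j^{-a}$ can contribute positively to (4) at $\gamma_*$. By (10),
$$\mathcal H_u\psi_j(\gamma_*)\le\psi_j(\gamma_*)+un_j^{-ap}\le Cw_j^{3/2}.$$
The minimizer defining $\gamma_*$ also gives $\mathcal H_u\psi_j(\gamma)\ge r_{j+1}(\gamma-\gamma_*)$ for all $\gamma$.

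In both cases (1) shows that Lemma 3 applies with $h=h_{j+1}$. It gives $\psi_{j+1}(\gamma_*)\le E_{j+1}/2$. In the second case it also gives
$$\gamma_*-E_{j+1}\le\rho_{j+1}\le\gamma_*+2n_{j+1}^{-10}.$$
So in both cases $\gamma_{j+1}\le\gamma_*+2n_{j+1}^{-10}\le\gamma_j-2h_j$, and (7), (8) follow for $j+1$.

At $b=b_j$ the second case holds, and (11) gives $-0.6u\le\rho_{j+1}-W_{j+1}/2\le-0.2u$. Lemma 4 now yields $b_{j+1}$, with $b_j-b_{j+1}\asymp w_j$. ∎

We define $T_K^{-2}=b_K=\lim b_j$. Then $b_j-b_K\asymp w_j$. For $b\le b_K$ every level is annealed, and Lemma 3(c) proves the first half of (i).

*Configurational entropy and point-to-set length*— Let $b=b_K-\delta$. By Lemma 4,
$$\delta/2\le\rho_j\le C(\delta+w_j)\qquad(j\ge j_0).\tag{12}$$
Let $j_1$ be the first level with $Kw_{j_1}\le\delta/2$, and put $h=w_{j_1}\asymp\delta$. For small $\delta$ we have $j_1\ge j_0$. Lemma 3(a) and (7) give, for all $j\ge j_1$,
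$$\psi_j(h)\le\psi_{j_1}(h+W_{j_1})+C\eta_{n_{j_1}}=o(1)\,h .\tag{13}$$
Inequality (5), with $u=\gamma=0$ and $x=0.9$, now gives $\Sigma_k\ge0.4h$.

For the upper bound take $\gamma=25\rho_k$. By (6), $\psi_k'(\gamma)\ge0.95$, so a posterior sample has $q(S^Y,S^*)\ge0.9$ with probability at least $1/2$. Given the couplings, the mutual information between $S^Y$ and $S^*$ is at most $N\gamma/2$. Data processing gives
$$\mathbb E\Big[\mathbf 1\big(q(S^Y,S^*)\ge0.9\big)\log\frac1{G\{q(\cdot,S^*)\ge0.9\}}\Big]\le\frac{N\gamma}2+\log2 .$$
By concentration the left side is at least $N\Sigma_k/2-C\sqrt N$. With (12), this proves (ii).

For (iii), let $B$ have level $j\ge j_0$. Apply Lemma 3(d) to the ancestors of $B$, starting from the top. At a cost $o(1)$ in total variation, all their couplings may be taken as planted. The configuration $S^*_B$ is then drawn from the isolated block. Once the outside is known, each ancestor coupling is a Gaussian observation of a product of spins of $B$, and the resampled configuration is a posterior sample.

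The couplings with exactly one index in $B$ provide a noisy copy of $S_B^*$ with
$$\gamma=\sum_{j<i\le k}p\,u_i(1-2^{j-i})^{p-1}\ge c\,p^{1-\sigma}w_j ,$$
as one sees from the term with $p\le2^{i-j}<2p$. Further observations only increase the mean overlap. If $w_j\ge\delta$, then (6) and (12) give $Q_{j,k}\ge r_j(1-Cp^{\sigma-1})-o(1)\ge0.9$. The same monotonicity covers $j<j_0$.

In the other direction, the ancestor couplings carry information at most $n_jpW_j/2$ about $S^*_B$. Let $Q$ be the mean overlap under the planted law. The variational inequality for relative entropy, followed by (5) with $x=Q$, gives
$$n_jhQ^2\le\tfrac12n_jpW_j+\mathbb E\log\langle e^{hQn_jq}\rangle\le\tfrac12n_j\big(pW_j+\psi_j(h)+hQ^2\big).$$
Thus $Q^2\le(pW_j+\psi_j(h))/h$. By (13), $Q_{j,k}\le0.1$ when $w_j\le\delta/(Cp)$. This proves (iii).

*Below the transition*— We first bound the failure of annealing from both sides.

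**Lemma 6.** *For every $b>0$ and $-1\le j<k$, with $W=W_j-W_k$,*
$$c\,b^{-1}\big[\mathcal H_W\psi_j(0)\big]^2\le F_j+W-F_k\le We_{j+1}.$$

*Proof.* The upper bound follows from (2) and concavity in the strengths.

Let $L$ be $Z_k$ divided by its average over the levels above $j$. It is the density of the law in which those levels are planted. Since $\xi(q_B)\ge\xi(x)+\xi'(x)(q_B-x)$ for each block, the first interpolation of Lemma 2 gives $\mathbb E_{\rm pl}\log L\ge N\mathcal H_W\psi_j(0)/2$.

The relative entropy of the quenched law with respect to the planted one is $D=-\mathbb E\log L=N(F_j+W-F_k)/2$. Under the planted law, $\log L$ satisfies concentration with $\ell^2=CbN$. The variational inequality for relative entropy gives $\mathbb E_{\rm pl}\log L-\mathbb E\log L\le C\sqrt{bND}$, which is the lower bound. ∎

Now let $b=b_K+\delta\in(b_j,b_{j-1}]$ with $j>j_0$, so that $\delta\asymp w_j$ and $\rho_j\le W_j/2$. For large $k$ we have $\mathcal H_W\psi_j(0)\ge Wr_j^p-r_j\rho_j\ge W_j/4$. Hence
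$$F_j+W-F_k\ge c\delta^2,\qquad e_{j+1}\ge c\delta .\tag{14}$$

**Lemma 7.** *For such $b$, redistribute the total strength $W$ in any way among levels $j+1,\dots,k$. Let $F_k(u')$ be the value of $F_k$ after adding, on the whole system, an interaction of strength $u'$ and profile $q^{p'}$. Then $F_k(0)+w_j-F_k(w_j)\le C\delta^2$.*

*Proof.* We have $F_k(0)\le F_j+W$. Moving strength downwards gives $F_k(w_j)\ge F_j^+$, where $F_j^+$ refers to one block of level $j$ with an added interaction of covariance $n_j(Wq^p+w_jq^{p'})$.

Keep this added interaction fixed, and vary the inverse temperature of the rest. The function $d=F_j+W+w_j-F_j^+$ is nonnegative, and $|d''|\le C$ by Lemma 1(b). At $\beta'^2=b_j-2Kw_j$, Lemma 4 gives $\rho_j\ge Kw_j$. There (7) shows that Lemma 3 applies with $\gamma_*=h=w_j$, so $d(\beta')\le n_j^{-10}$. Therefore
$$d(\beta)\le d(\beta)+d(2\beta'-\beta)\le2d(\beta')+C(\beta-\beta')^2\le C\delta^2 .\qquad∎$$

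Concavity in $u'$ turns Lemma 7 into
$$\mathbb E\langle q^{p'}\rangle\le C\delta,\tag{15}$$
which gives the upper bound in (iv).

We can also prove (v). Lemma 1(b) shows that $\partial_\beta F$ is Lipschitz. For small $\delta$, choose $i\le j$ with $n_i\asymp\delta^{-1/3}$ and put $\tilde F=F_i+W_i$. Since $\mathbb E\max|H_i|^3\le Cn_i^3$, we have $|\partial_\beta^3\tilde F|\le Cn_i^2$. By Lemma 3(c), $|F-\tilde F|\le n_i^{-10}$ for $b\le b_K$. At $b_K+\delta$, the same lemma and (14) give $F\le\tilde F+n_i^{-10}-c\delta^2$. With $s=\beta-\beta_K\asymp\delta$, it follows that
$$F(\beta_K+s)-3F(\beta_K)+3F(\beta_K-s)-F(\beta_K-2s)\le-cs^2$$
for all small $s>0$. So $F$ is not twice differentiable at $\beta_K$.

*Propagation of the overlap to large scales*— It remains to pass from $e_{j+1}$ to $e_k$. As in the overlap locking argument of [10], we move strength between consecutive levels and use concavity. Here the total error must be small compared with $\delta$, however small $\delta$ is. We achieve this with an auxiliary field of Parisi type, whose breaking parameter stays within $\mu$ of one. Such fields were used to synchronize overlaps in [16].

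Allow arbitrary strengths, equal within each level and of sum at most $Cb$, where $b\ge c$. Fix $0<\mu\le1$ and $0<\tau\le Cb$. Let $m(t)=1-\mu+\mu t/\tau$ on $[0,\tau]$, and let $\zeta$ be the probability measure with distribution function $m$. It has an atom $1-\mu$ at $0$. At fixed couplings, solve
$$\partial_t\Phi+\tfrac12\big(\Delta_y\Phi+m|\nabla_y\Phi|^2\big)=0,\qquad\Phi(\tau,y)=\log\sum_Se^{-\beta H[S]+y\cdot S}.$$
As in [17], let $dY=m\nabla_y\Phi\,dt+d\mathcal B$ with $Y_0=0$ and $\mathcal B$ a Brownian motion. Draw $S$ from the Gibbs measure in the field $Y_\tau$. Let $\mathcal F_t$ be generated by the couplings and the path up to time $t$.

By Itô's formula, the first derivatives of $\Phi$ in the fields and couplings are martingales along $Y$. They are thus the conditional means of the corresponding products of spins. Writing $\mathrm{Cov}_t$ for the covariance of these products given $\mathcal F_t$, Itô's formula also gives
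$$\nabla^2\Phi(t,Y_t)=m(t)\,\mathrm{Cov}_t+\int_{(t,\tau]}\mathbb E[\mathrm{Cov}_s|\mathcal F_t]\,\zeta(ds).\tag{16}$$
In particular $\Phi$ is jointly convex in fields and couplings. By Girsanov's theorem, the density of $(Y,S)$ relative to Wiener and counting measure is
$$\exp\Big(-\beta H[S]+Y_\tau\cdot S-\int\Phi(t,Y_t)\,\zeta(dt)\Big).\tag{17}$$
For fixed $S$ this is log-concave in $(g,Y)$. By Prékopa's theorem [13], Lemma 1(a) therefore extends to functions of $g$ and finitely many increments of $Y$.

Let $\mathbb E_t$ denote the expectation for two replicas that are independent given $\mathcal F_t$. Their joint density consists of the common path and two branches. In it, $\Phi(t,Y_t)$ receives the additional coefficient $m(t)-2m(t)\le0$, so this density is log-concave too. By (16), the proof of Lemma 1(b) shows that
$$F^\zeta=(2/N)\,\mathbb E\Phi(0,0)-\tau$$
is concave in the strengths. Formula (2) holds for $F^\zeta$, with $e_i^\zeta=\int\mathbb E_tq_B^p\,\zeta(dt)$. Finally, $\Phi$ increases with $m$. Comparing with the constants $m=1$ and $m=1-\mu$, and using Jensen's inequality for the latter, we get
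$$F_k-\mu\tau\le F^\zeta\le F_k .\tag{18}$$

Let $\bar q(t)=\mathbb E_tq_B$. It is nondecreasing, and by symmetry it does not depend on $B$.

**Lemma 8.** *Let $0\le i<k$, $n=n_i$ and $\Lambda=\tau\sqrt{n/b}\ge1$. For $B$ of level $i$,*
$$e_i^\zeta-e_{i+1}^\zeta\le C_p\,\mu\Lambda^{-1/8}+(1-\mu)\,\mathbb E_0q_B^p .$$
*If $\mu\le1/2$, then*
$$\mathbb E_0q_B^p\le C_p\big(\bar q(\tau/2)+\Lambda^{-1}\big)^{p/2}+C/(n\tau).$$

*Proof.* Put $v=S_B/\sqrt n$ and $v_t=\mathbb E[v|\mathcal F_t]$. For two replicas, let $\chi=(v^1-v_t)\cdot(v^2-v_t)$. The quadratic variation of $v_t$, with (16), gives the covariance decay familiar from stochastic localization [18]:
$$\bar q'(t)\ge m(t)^2\,n\,\mathbb E_t\chi^2 .\tag{19}$$
Next we claim that, for $0<h\le\tau-t$,
$$\Big\|\big(m(t)^2|v_t|^2-m(t+h)^2\bar q(t+h)\big)_+\Big\|_{L^p}\le\frac{C_p\sqrt b}{h\sqrt n}.\tag{20}$$

For any block $A$, consider the law of $(Y_{t+h}-Y_t)_A$ given $\mathcal F_t$. Let $f_A$ be its log-density relative to the centered Gaussian of variance $h$, evaluated at the actual increment. Let $D_A=\mathbb E[f_A|\mathcal F_t]$ be the relative entropy. The mean of the increment gives
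$$D_B\ge\tfrac12m(t)^2hn|v_t|^2 .$$
For the whole system, Girsanov's theorem gives $\mathbb ED_{\rm all}\le\frac12m(t+h)^2hN\bar q(t+h)$. If $A$ has halves $A_1,A_2$, then $D_A\ge D_{A_1}+D_{A_2}$, because the reference law is a product.

The log-density of the path on $[t,t+h]$ is $\int m\,d\Phi$. This is a combination of values of $\Phi$ whose coefficients have total absolute value at most $2$. So the derivative of $f_{A_1}$ or $f_{A_2}$ in any single field or coupling coefficient is at most $2$ in absolute value.

Call *local* the couplings with at least one index in $A$, together with the coordinates in $A$ of $Y_t$ and $Y_{t+h}-Y_t$. Their Gaussian variances sum to at most $C_pb|A|$. Fix the gauge $S\equiv1$ and condition on all other couplings and coordinates. By (17), the local variables are log-concave relative to their Gaussian law. Their law is also invariant under the exchange of $A_1$ and $A_2$. Hence $f_{A_1}-f_{A_2}$ has conditional mean zero, and concentration gives
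$$\|D_{A_1}-D_{A_2}\|_{L^p}\le C_p\sqrt{b|A|}.$$
Likewise $\|D_{\rm all}-\mathbb ED_{\rm all}\|_{L^p}\le C_p\sqrt{bN}$. Now sum the inequality
$$\frac{D_{A_1}}{|A_1|}\le\frac{D_A}{|A|}+\frac{|D_{A_1}-D_{A_2}|}{|A|}$$
over the ancestors $A$ of $B$. The errors form a geometric series, and (20) follows.

By Jensen's inequality, the contribution of time $t$ to $e_i^\zeta-e^\zeta_{i+1}$ is at most $p\,\mathbb E_t|q_B-\bar q(t)|$. Expanding $q_B=v^1\cdot v^2$ about $v_t$, we find
$$\mathbb E_t|q_B-\bar q(t)|\le3(\mathbb E_t\chi^2)^{1/4}+2\,\mathbb E\big(|v_t|^2-\bar q(t)\big)_+ .$$
Average this uniformly over $t$, with $h=\tau\Lambda^{-1/2}$. The times with $m(t)<\Lambda^{-1/8}$ or $t>\tau-h$ form a fraction at most $2\Lambda^{-1/8}$. On the other times, (19) bounds the average of the first term by $C\Lambda^{-3/16}$. Since $m^2\bar q$ is nondecreasing and at most one, (20) bounds the average of the second by $C_p\Lambda^{-1/4}$. This proves the first assertion.

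For the second, note that $\mathbb E_tq_B^p$ increases with $t$, being the second moment of a martingale. Since $|q_B|\le3|v_t|+|\chi|$, we have $q_B^p\le(6|v_t|)^p+4\chi^2$. By (19), some $t\le\tau/4$ has $\mathbb E_t\chi^2\le16/(n\tau)$. Apply (20) at this time with $h=\tau/4$. ∎

Return to the original model, and transfer the strength $u_{i+1}$ continuously from level $i+1$ to level $i$. By (2) and concavity, $u_{i+1}(e_i-e_{i+1})$ is at most the total decrease of $F_k$. By (18),
$$e_i-e_{i+1}\le\frac{\mu\tau}{u_{i+1}}+\sup\big(e_i^\zeta-e_{i+1}^\zeta\big),\tag{21}$$
where the supremum is taken along the transfer.

Let $b=b_K+\delta\in(b_j,b_{j-1}]$ with $j>j_0$, and let $j<i<k$ and $n=n_i$. Choose $\tau=w_in^{-2a}$. Choose $\mu=\delta n^a$ if this is at most $1/2$, and $\mu=1$ otherwise. By (1), $\Lambda\ge cn^{98a}$. So both $\mu\tau/u_{i+1}$ and $\mu\Lambda^{-1/8}$ are at most $C\delta n^{-a}$.

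When $\mu\le1/2$ we must also bound the atom at $0$. Lemma 7, (18) and the concavity of $F^\zeta$ give, all along the transfer,
$$\frac\mu2\,\bar q(\tau/2)^{p'}\le\int\mathbb E_tq^{p'}\,\zeta(dt)\le\frac{C\delta^2+\mu\tau}{w_j}\le C\delta .$$
Hence $\bar q(\tau/2)^{p'}\le Cn^{-a}$. Using $p\ge6p'/a$, $\delta\ge cw_i$ and (1), Lemma 8 gives
$$\mathbb E_0q_B^p\le C_pn^{-3}+\frac{Cn^{2a}}{nw_i}\le C_p\,\delta n^{-a}.$$
In all cases, then, $e_i-e_{i+1}\le C_p\delta n_i^{-a}$. Summing over $i$ and using (14),
$$\mathbb E\langle q^p\rangle=e_k\ge(c-C_pM^{-a})\,\delta\ge c\delta/2 .$$
By (15), overlaps with $|q|<0.9$ contribute at most $0.9^{\,p-p'}C\delta$ to the left side. The constants $c,C,p'$ do not depend on $p$, so this proves the lower bound in (iv) for large $p$. It also proves the second half of (i) for $b_K<b\le b_{j_0}$.

Finally let $b>b_{j_0}$. At $b_{j_0}$, (9) gives $\bar\rho\le(1/2+o(1))W_{j_0}$, and the minimizer defining $\bar\rho$ gives $\mathcal H_{W_{-1}}\psi_{-1}(0)\ge0.3\,W_{j_0}$. By (4), $b^{-1}\mathcal H_{W_{-1}}\psi_{-1}(0)$ increases with $b$. Lemma 6 with $j=-1$ therefore yields, for large $k$,
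$$e_0\ge cw_{j_0}^2\ge cM^{-2\sigma\alpha}.$$
Use (21) at every level, with $\mu=1$ and $\tau=u_{i+1}n_i^{-8\alpha}$. Then $\Lambda\ge cn_i^{8\alpha}$, and $e_i-e_{i+1}\le C_pn_i^{-\alpha}$ uniformly in $b$. Thus $e_k\ge cM^{-2\sigma\alpha}-C_pM^{-\alpha}>0$. This completes the proof of the Theorem. ∎

*Conclusions*— For $\sigma<1/2$, large even $p$ and large fixed $M$, the hierarchical $p$-spin model has an entropy crisis, a diverging point-to-set length and a discontinuous breaking of replica symmetry, all at the same temperature and without latent heat. The length $2^j$ is fixed by $\Sigma\asymp w_j$, which is the balance between configurational entropy and surface cost proposed in [1,4].

We have not shown that the overlap distribution at a fixed $T<T_K$ has exactly the one-step form, nor have we treated small $p$ or small $M$. The condition $\sigma<1/2$ is the Imry–Ma condition [19] that the surface term $n^{1-\sigma}$ dominate fluctuations of order $n^{1/2}$. Whether the discontinuity disappears for $\sigma\ge1/2$ is not settled here.

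---

[1] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[2] B. Derrida, Phys. Rev. Lett. **45**, 79 (1980); D. J. Gross and M. Mézard, Nucl. Phys. B **240**, 431 (1984); E. Gardner, Nucl. Phys. B **257**, 747 (1985).

[3] M. Talagrand, Probab. Theory Relat. Fields **117**, 303 (2000).

[4] J.-P. Bouchaud and G. Biroli, J. Chem. Phys. **121**, 7347 (2004).

[5] S. Franz and F. L. Toninelli, Phys. Rev. Lett. **92**, 030602 (2004); S. Franz and A. Montanari, J. Phys. A **40**, F251 (2007).

[6] P. Gupta, A. Sharma, B. Vedula, J. Yeo and M. A. Moore, arXiv:2604.15433.

[7] M. Castellana, A. Decelle, S. Franz, M. Mézard and G. Parisi, Phys. Rev. Lett. **104**, 127206 (2010), arXiv:0912.3634.

[8] F. J. Dyson, Commun. Math. Phys. **12**, 91 (1969).

[9] M. Castellana, *Rigorous results for hierarchical models of structural glasses*, arXiv:1403.5667.

[10] S. Franz, G. Parisi and F. Ricci-Tersenghi, *Replica symmetry breaking in long-range spin glasses*, arXiv:2612.47081.

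[11] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[12] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001). We use the following. If a law has a log-concave density relative to a standard Gaussian, so do its marginals, and every $\ell$-Lipschitz $f$ satisfies $\mathrm{Var}f\le\ell^2$ and $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\ell^2/2}$.

[14] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); M. Payaró and D. P. Palomar, IEEE Trans. Inf. Theory **55**, 3613 (2009).

[15] A. El Alaoui and F. Krzakala, *Estimation in the spiked Wigner model: a short proof of the replica formula*, Proc. IEEE ISIT (2018).

[16] J.-C. Mourrat, Probab. Math. Phys. **2**, 281 (2021).

[17] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

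[18] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[19] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).
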